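\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\newcommand{\sP}{\mathsf{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Worst-case Second-order Early Decoding Time of Randomly Rotated Codes in a Gaussian Interference Channel with Heterogeneous Blocklengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-user Gaussian interference channel in which the receiver with the earlier deadline decodes the longer, interfering codeword from a prefix. Second-order guarantees for such early decoding are known for random codebooks. We ask what can be guaranteed when the interferer brings its own code. The code may be any equal-energy code that meets a fixed maximal error probability on its own Gaussian link and whose minimum distance grows without bound. We assume a strictly very strong cross-link, let each transmitter apply a uniformly random rotation, and use nearest-neighbor decoding. Under these conditions, we determine the worst-case number of received symbols needed for early decoding, including the exact coefficient of the square-root term. Every such code that is second-order optimal on its own link attains the worst case. We also show that an interleaver cannot replace the rotation.
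\end{abstract}

\section{Introduction}\label{sec:intro}
Ultra-reliable low-latency links often share their spectrum with links that have later deadlines and longer codewords. A low-latency receiver then sees only the beginning of an interfering codeword. If the cross-link is strong enough, it can still recover the interfering message and apply successive interference cancellation (SIC). This technique is called early decoding (ED).

Receivers with different decoding times appear in static broadcasting \cite{ShulmanFeder}. A second-order analysis of ED for the Gaussian broadcast channel was given in \cite{Lin} with independent and identically distributed (i.i.d.) Gaussian codebooks. It was sharpened in \cite{Mross} with composite shell codebooks, which are drawn for one prescribed decoding time. For the interference channel with equal blocklengths, \cite{Le} found the second-order region under strictly very strong interference, and \cite{Scarlett} found the dispersion of nearest-neighbor decoding of random codebooks. Dong, Lin, Mross and Jorswieck \cite{Dong} brought ED to the Gaussian interference channel with heterogeneous blocklength constraints (HB-GIC). For i.i.d.\ Gaussian codebooks, they gave a sufficient number of received symbols, consisting of a linear term and a square-root term.

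In these works the long codebook is drawn as part of the scheme. That is natural for a broadcast channel, where one transmitter serves both users. In the HB-GIC, however, the long codeword belongs to a separate link, whose code was chosen for its own receiver. This leads to our question: \emph{if we know only that the interferer's code works on its own link, how early can it be decoded?} Some precoding is needed, because a good code may reveal part of its message only at the end. We allow a rotation of the codebook, which leaves the rate, the energy and the interference-free error probability unchanged.

The closest earlier work that we know on reusing a given code is by Erez, Trott and Wornell \cite{Erez}. They build rateless codes that approach capacity by layering and repeating good Gaussian-channel codes. Rotations are a classical source of diversity \cite{Boutros}. The mutual information of linear Gaussian models with random matrices, including orthogonally invariant ones, has been studied on the scale of the blocklength \cite{Reeves17,ReevesPfister}. These analyses do not resolve the square-root scale, on which the error probability falls from one to zero.

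We answer the question on that scale. Consider equal-energy codes with a fixed maximal error probability and a minimum distance that tends to infinity. For a strictly very strong cross-link, uniformly random rotations and nearest-neighbor decoding, we find the worst-case ED time up to $o(\sqrt{n_1})$, where $n_1$ is the longer blocklength. No structure in the code can delay ED beyond this time. All second-order optimal codes in the class need exactly this time, however they were constructed. For these codes, the linear term is strictly smaller than that of \cite{Dong} and equals that of the purpose-built ensemble in \cite{Mross}. We also construct second-order optimal codes for which ED fails under every interleaver.

Section~\ref{sec:model} describes the model and the tools. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates them, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

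\emph{Notation}: Logarithms are natural. The first $k$ coordinates of $x$ are denoted by $x^k$, and $t_+=\max\{t,0\}$. We write $Q$ for the standard Gaussian tail function, $\Rightarrow$ for convergence in distribution, and $Z$ for a standard Gaussian vector. A \emph{Haar matrix} is uniformly distributed on the orthogonal group. We set
\[
\sC(x)=\frac12\log(1+x),\qquad \sV(x)=\frac{x(x+2)}{2(1+x)^2},\qquad \sV_G(x)=\frac{x}{1+x}.
\]

\section{System Model and Preliminaries}\label{sec:model}
\subsection{System Model}
We use the HB-GIC of \cite{Dong}, with blocklengths $n_1>n_2$ and powers $\sP_1,\sP_2>0$:
\begin{equation}
Y_{1,j}=X_{1,j}+\sqrt{a_{12}}X_{2,j}+Z_{1,j},\qquad
Y_{2,j}=X_{2,j}+\sqrt{a_{21}}X_{1,j}+Z_{2,j}.
\end{equation}
Here $X_{2,j}=0$ for $j>n_2$, and all noise samples are independent $\mathcal N(0,1)$ variables. The two messages are independent and uniform. Receiver $i$ must decode its message by time $n_i$.

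\begin{definition}
An $(n,\sP,\epsilon)$ \emph{base code} is a finite set $\cC\subset\mathbb R^n$ of at least two points with $\|x\|^2=n\sP$, together with disjoint decoding sets $\mathcal D_x$ such that
\[
\Pr(x+Z\in\mathcal D_x)\ge1-\epsilon\quad\text{for every }x\in\cC.
\]
A sequence of base codes with $n\to\infty$ and fixed $\sP>0$, $\epsilon\in(0,1)$ is \emph{separated} if its minimum Euclidean distance tends to infinity, however slowly. It is \emph{second-order optimal} if $\log|\cC|=\Lambda(n,\sP,\epsilon)+o(\sqrt n)$, where
\[
\Lambda(n,\sP,\epsilon):=n\sC(\sP)-\sqrt{n\sV(\sP)}\,Q^{-1}(\epsilon).
\]
\end{definition}

User $i$ has a codebook $\cC_i$ on the shell $\|x\|^2=n_i\sP_i$. To send $x\in\cC_i$, it transmits $O_ix$. The matrices $O_1,O_2$ are independent Haar matrices known to both receivers.

Receiver 2 first estimates user 1's codeword from $\tilde n_1\le n_2$ symbols by the nearest-neighbor rule
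\begin{equation}\label{eq:nn}
\hat x=\arg\min_{x\in\cC_1}\big\|Y_2^{\tilde n_1}-\sqrt{a_{21}}\,(O_1x)^{\tilde n_1}\big\|.
\end{equation}
Ties count as errors. Receiver 1 first estimates user 2's codeword in the same way from $n_2$ symbols. Each receiver then subtracts the estimated interference, undoes its own rotation, and applies its own base decoder.

We denote by $\sP_{\ED}$ the error probability of \eqref{eq:nn}, averaged over the messages, the noise and the rotations. The effective gain and the signal-to-noise ratio (SNR) in this step are
\[
\omega_2:=\frac{a_{21}}{1+\sP_2},\qquad \rho:=\omega_2\sP_1 .
\]

\subsection{Preliminaries}
We use the following known results.
\begin{itemize}
\item[(F1)] The largest $(n,\sP,\epsilon)$ base code has $\log|\cC|=\Lambda(n,\sP,\epsilon)+\cO(\log n)$ \cite[Thm.~54]{PPV}.

\item[(F2)] Consider $\sM$ equiprobable codewords and a channel density $f$. For every output density $g$ and every $\gamma>0$, the error probability is at least $\Pr\big(\log\frac{f(Y|X)}{g(Y)}\le\log\sM-\gamma\big)-e^{-\gamma}$ \cite{Hayashi}.

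\item[(F3)] Let $X$ be bounded, $Y=S^{1/2}X+Z$ with $S$ positive definite, and $\Sigma=\operatorname{Cov}(X|Y)$. As $S$ varies in a symmetric direction $F$, the derivative of $I(X;Y)$ is $\frac12\E\tr(\Sigma F)$, and the derivative of $\E\Sigma$ is $-\E[\Sigma F\Sigma]$. In particular, $I(X;Y)$ is concave in $S$ \cite{Payaro,RPD}.

\item[(F4)] Let $\mathcal A$ have positive Gaussian measure. For $0<s<1$, let $\tilde Z=\sqrt sZ+\sqrt{1-s}Z'$, where $Z'$ is an independent copy of $Z$. Reverse hypercontractivity \cite{Borell} and Gaussian concentration \cite{Maurey} give, respectively,
\[
\E\log\Pr(Z\in\mathcal A|\tilde Z)\ge\frac{\log\Pr(Z\in\mathcal A)}{1-s},\qquad
\Pr(\operatorname{dist}(Z,\mathcal A)>t)\le\frac{e^{-t^2/4}}{\Pr(Z\in\mathcal A)}\quad(t>0).
\]

\item[(F5)] If $\Theta$ is uniform on the unit sphere of $\mathbb R^n$ and $0<\eta<1$, then $\Pr(\|\Theta^k\|^2\le(1-\eta)k/n)\le e^{-k\eta^2/4}$ \cite{DG}.
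\end{itemize}

\begin{remark}\label{rem:mild}
Equal energy and separation cost little. A code with $\|x\|^2\le n\sP$ becomes a base code of length $n+1$ when one coordinate is appended. By Lemma~\ref{lem:base}(a) below, greedy deletion enforces minimum distance $d$ at a loss of at most $d^2+\cO(1)$ in $\log|\cC|$. With (F1), this shows that separated second-order optimal sequences exist.
\end{remark}

\section{Main Results}\label{sec:main}
We first give the ED time and then its consequence for the complete SIC scheme.

\begin{theorem}\label{thm:main}
Fix $\sP_1,\sP_2>0$, $a_{21}>1+\sP_2$ and $\epsilon_1,\epsilon_{\ED}\in(0,1)$. Put $\alpha:=\sC(\sP_1)/\sC(\rho)\in(0,1)$. Let $n_1\to\infty$ with $\alpha n_1/n_2\to\nu\in[\alpha,1]$, and define
\begin{equation}\label{eq:ved}
\sV_{\ED}:=\frac{\rho}{1+\rho}-\frac{\rho^2}{2(1+\rho)^2}\left(\alpha+\frac{\nu\,\sP_2^2}{(1+\sP_2)^2}\right).
\end{equation}
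Suppose that the integers $\tilde n_1\le n_2$ satisfy
\begin{equation}\label{eq:time}
\tilde n_1=\alpha n_1+\frac{\sqrt{\alpha\sV_{\ED}}\,Q^{-1}(\epsilon_{\ED})-\sqrt{\sV(\sP_1)}\,Q^{-1}(\epsilon_1)}{\sC(\rho)}\sqrt{n_1}+o(\sqrt{n_1}).
\end{equation}
Let user 1 have any separated sequence of $(n_1,\sP_1,\epsilon_1)$ base codes, and let user 2 have any codebooks on its shell. Then:
\begin{itemize}
\item[(a)] $\limsup\sP_{\ED}\le\epsilon_{\ED}$.
\item[(b)] If user 1's sequence is second-order optimal, then $\lim\sP_{\ED}=\epsilon_{\ED}$.
\end{itemize}
If user 2's signal is instead i.i.d.\ $\mathcal N(0,\sP_2)$, as in \cite{Dong}, both statements hold with $\nu$ replaced by $0$ in \eqref{eq:ved}.
\end{theorem}

Part (b) holds for every $\epsilon_{\ED}$. Hence any reduction of the square-root coefficient in \eqref{eq:time} makes every separated second-order optimal sequence miss the target. In this sense \eqref{eq:time} is the exact worst-case ED time of the scheme. The case $\nu=1$ covers the tightest deadline, $n_2=\tilde n_1$.

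\begin{corollary}\label{cor:sic}
In the setting of Theorem~\ref{thm:main}, assume also that $a_{12}>1+\sP_1$ and that user 2 has a separated sequence of $(n_2,\sP_2,\epsilon_2)$ base codes. Then there are deterministic orthogonal matrices $O_1,O_2$ for which the probability that either receiver decodes its message incorrectly is at most
\[
\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2+\epsilon_{\ED}+o(1).
\]
\end{corollary}

Permuting the symbols is not enough, even when the permutation is chosen for the code and the cross-link is noiseless.

\begin{proposition}\label{prop:perm}
For every $\sP>0$ and $\epsilon\in(0,1)$, there is a separated second-order optimal sequence of $(n,\sP,\epsilon)$ base codes with the following property. For every fixed $\alpha'<1$ and every message-independent choice of at most $\alpha'n$ coordinates, the probability of recovering the message from these coordinates tends to zero.
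\end{proposition}

We sketch the proof of Theorem~\ref{thm:main}. The codewords of a rotated code are dependent, so the usual random-coding bounds do not apply. We first add independently rotated copies of the code until it has the second-order optimal size. Slightly below the design SNR, the output of this enlarged code is close to Gaussian in divergence. We then move SNR continuously from the tail of the codeword to its prefix. An identity that follows from rotation invariance shows that the divergence grows very little along the way. The same identity shows that, at the end of the path, the posterior variance is typically either nearly zero or nearly maximal. The error probability is therefore essentially bounded by a derivative of the mutual information. Integrating this bound shows that the converse (F2) is tight. Finally, we replace the Gaussian noise by the actual interference plus noise.

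\begin{remark}
For $\nu=0$, \eqref{eq:ved} reads $\sV_{\ED}=\alpha\sV(\rho)+(1-\alpha)\sV_G(\rho)$. Composite shell codebooks achieve the smaller dispersion $\sV(\rho)$ by fixing the energy of one prescribed prefix \cite{Mross}. The Haar rotation, in contrast, does not depend on the code, the cross gain or the deadline. At the formal endpoint $\alpha=\nu=1$, \eqref{eq:ved} becomes the nearest-neighbor dispersion found for random shell codebooks in \cite{Scarlett}.
\end{remark}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab:latency} compares ED times for $n_1=1024$, $\sP_1=10$ and $\epsilon_1=\epsilon_{\ED}=10^{-5}$, using three gain and power pairs from \cite{Dong}. We take $\log\sM_1=\Lambda(n_1,\sP_1,\epsilon_1)\approx1131.6$ nats throughout. In our notation, the bound of \cite[Thm.~1]{Dong} and the two leading terms of \cite[Thm.~2]{Mross} are
\[
\frac{\log\sM_1+\sqrt{n_1\sV(\rho)}\,Q^{-1}(\epsilon_{\ED})}{\sC(\rho)-\frac{\rho}{2(1+\rho)}}
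\qquad\text{and}\qquad
\frac{\log\sM_1+\sqrt{\alpha n_1\sV(\rho)}\,Q^{-1}(\epsilon_{\ED})}{\sC(\rho)}.
\]
All remainders are dropped, so the entries are normal approximations rather than finite-length guarantees.

\begin{table}[ht]
\centering
\caption{Approximate number of received symbols for ED}
\label{tab:latency}
\begin{tabular}{cccccc}
\toprule
$(a_{21},\sP_2)$ & $\alpha$ & \cite{Dong} & \cite{Mross} & \eqref{eq:time}, $\nu=0$ & \eqref{eq:time}, $\nu=1$\\
\midrule
$(35,10)$ & 0.687 & 974 & 694 & 700 & 681\\
$(65,15)$ & 0.643 & 892 & 648 & 655 & 636\\
$(250,10)$ & 0.442 & 554 & 440 & 446 & 437\\
\bottomrule
\end{tabular}
\end{table}

The first three ED times in each row assume an i.i.d.\ Gaussian signal from user 2. In that setting, the worst rotated code needs only six or seven more symbols than the ensemble designed for the deadline. The last column is smaller because user 2 then has constant energy over the observed symbols.

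\section{Conclusion}\label{sec:conc}
We determined the worst-case second-order ED time of randomly rotated, separated base codes under nearest-neighbor decoding and a strictly very strong cross-link. All second-order optimal codes in this class share that time. The result concerns this scheme and is not an outer bound for the HB-GIC. It also does not bound the complexity of ED. We leave open whether fast structured rotations achieve \eqref{eq:time}, and how large the next term of the expansion is.

\appendices
\section{Proof of Theorem \ref{thm:main}}
We write $n=n_1$, $k=\tilde n_1$, $l=n-k$, $\sP=\sP_1$, $\epsilon=\epsilon_1$, $\cC=\cC_1$, $C=\sC(\sP)$ and $\Lambda=\Lambda(n,\sP,\epsilon)$. Thus $k=\alpha n+\cO(\sqrt n)$. Throughout, $n$ is sufficiently large.

\subsection{Two properties of base codes}
\begin{lemma}\label{lem:base}
(a) At most $e^{r^2}/(1-\epsilon)^2$ codewords of a base code lie within distance $r$ of a given codeword.

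(b) For a separated sequence, a uniform codeword $x$, and any fixed $\kappa>1$,
\[
\Pr\Big(\exists\,x'\in\cC\setminus\{x\}:\ \langle x'-x,Z\rangle\ge\tfrac\kappa2\|x'-x\|^2\Big)\to0 .
\]
\end{lemma}
\begin{IEEEproof}
(a) The likelihood ratio of $\mathcal N(x',\Id)$ to $\mathcal N(x,\Id)$ has second moment $e^{\|x'-x\|^2}$ under the latter law. By Cauchy--Schwarz, $(1-\epsilon)^2\le e^{\|x'-x\|^2}\Pr(x+Z\in\mathcal D_{x'})$. Now sum over the disjoint sets $\mathcal D_{x'}$.

(b) Let $d$ be the minimum distance, and put
\[
\mathcal K_x=\{z:\langle v,z\rangle\le\tfrac12\|v\|^2+d\ \text{ for all }v\in\cC-x\}.
\]
If $Z\notin\mathcal K_x$, the posterior probability of $x$ given $x+Z$ is below $e^{-d}$. So the probability that the base decoder is correct and $Z\notin\mathcal K_x$ is at most $e^{-d}$. By Markov's inequality, all but a fraction $2e^{-d}/(1-\epsilon)$ of the codewords satisfy $\Pr(Z\in\mathcal K_x)\ge(1-\epsilon)/2$. For these codewords, (F4) gives $\operatorname{dist}(Z,\mathcal K_x)\le\sqrt d$ except with probability at most $2e^{-d/4}/(1-\epsilon)$. In that case, every nonzero $v\in\cC-x$ satisfies
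\[
\langle v,Z\rangle\le\tfrac12\|v\|^2+d+\sqrt d\,\|v\|\le\big(\tfrac12+d^{-1}+d^{-1/2}\big)\|v\|^2 .
\]
The claim follows because $d\to\infty$.
\end{IEEEproof}

\subsection{The enlarged codebook and a rotation identity}
Let $m=\lceil e^\Lambda/|\cC|\rceil$. Let $\cB$ be the union of $U_1\cC,\dots,U_m\cC$, where the $U_i$ are independent Haar matrices. Almost surely its $m|\cC|$ points have distinct prefixes of length $k$. By (F1),
\[
L:=\log(m|\cC|)\quad\text{satisfies}\quad \Lambda\le L\le\Lambda+\cO(\log n).
\]
Let $X$ be a uniformly chosen point of $\cB$. The law of $(X,\cB)$ is rotation invariant, and $X$ alone is uniform on the shell.

For positive semidefinite $S$, let $Y=S^{1/2}X+Z$ and $\Sigma=\operatorname{Cov}(X|Y,\cB)$. Define
\[
I(S)=I(X;Y|\cB),\qquad H(S)=L-I(S)\ge0 .
\]
Since $X$ is bounded, (F3) can be averaged over $\cB$. By continuity it extends to singular $S$, with one-sided derivatives. In particular, $H$ is convex in $S$.

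We mostly take $S=\operatorname{diag}(s_1\Id_k,s_2\Id_l)$ and use the coordinates
\[
c_1=k\sC(s_1\sP),\qquad c_2=l\sC(s_2\sP).
\]
Write $\partial_a=\partial/\partial c_a$ and $\lambda_a=s_a+1/\sP$ for $a=1,2$. The gap to the Gaussian mutual information is
\[
D(c_1,c_2)=c_1+c_2-I(S).
\]
We also define
\[
\theta_1=\frac{\lambda_1}{k}\sum_{i\le k}\Sigma_{ii},\qquad
\theta_2=\frac{\lambda_2}{l}\sum_{j>k}\Sigma_{jj},\qquad
\bar\theta_a=\E\theta_a,\qquad
\beta=\frac{\lambda_1\lambda_2}{kl}\sum_{i\le k<j}\E\Sigma_{ij}^2 .
\]
Since $dc_1/ds_1=k/(2\lambda_1)$ and $dc_2/ds_2=l/(2\lambda_2)$, (F3) gives
\begin{equation}\label{eq:deriv}
\partial_aI=\bar\theta_a,\qquad \partial_aD=1-\bar\theta_a,\qquad \partial_1\partial_2D=2\beta .
\end{equation}

\begin{lemma}\label{lem:id}
There are random variables $\xi_a$ with $0\le\theta_a\le1+\xi_a$, $\E\xi_a=0$, $\E\xi_1^2\le2/k$ and $\E\xi_2^2\le2/l$. In particular, $0\le\partial_aD\le1$. Moreover,
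\begin{equation}\label{eq:id}
\bar\theta_1-\bar\theta_2=\Big(1-\frac{\lambda_2}{\lambda_1}\Big)\big(\E[\theta_1(1-\theta_2)]-\beta\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The linear estimate $\sqrt{s_1}Y^k/\lambda_1$ of $X^k$ has error $W/\lambda_1$, where $W=X^k/\sP-\sqrt{s_1}Z^k$. The posterior mean minimizes the conditional squared error. Hence $\theta_1\le1+\xi_1$ with
\[
\xi_1=\frac{\E[\|W\|^2\,|\,Y,\cB]}{k\lambda_1}-1 .
\]
We have $\E\|W\|^2=k\lambda_1$ and $\operatorname{Var}\|X^k\|^2=2kl\sP^2/(n+2)\le2k\sP^2$. The three terms in the expansion of $\|W\|^2$ are uncorrelated, so
\[
\operatorname{Var}\|W\|^2\le 2k/\sP^2+4ks_1/\sP+2ks_1^2=2k\lambda_1^2 .
\]
This gives the claims on $\xi_1$. The last $l$ coordinates give $\xi_2$ in the same way.

For \eqref{eq:id}, put $\Gamma(S)=\E\Sigma$. Rotation invariance gives $\Gamma(USU^{\mathsf T})=U\Gamma(S)U^{\mathsf T}$ for every orthogonal $U$. Fix $i\le k<j$, take $U=\exp(t(e_je_i^{\mathsf T}-e_ie_j^{\mathsf T}))$, and differentiate at $t=0$. The derivative of $USU^{\mathsf T}$ is $(s_1-s_2)(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})$. By (F3), the $(i,j)$ entries of the two sides give
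\[
-(s_1-s_2)\,\E[\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2]=\E\Sigma_{ii}-\E\Sigma_{jj}.
\]
Multiplying by $-\lambda_1\lambda_2/(kl)$ and summing over $i\le k<j$ yields
\[
(\lambda_1-\lambda_2)(\E[\theta_1\theta_2]+\beta)=\lambda_1\bar\theta_2-\lambda_2\bar\theta_1,
\]
which rearranges to \eqref{eq:id}.
\end{IEEEproof}

\subsection{The gap just below the design SNR}
The next lemma is in the spirit of the output-distribution bounds of \cite{PV}. Its smoothing step follows the idea of \cite{LvHV}.

\begin{lemma}\label{lem:flat}
For $T>0$, let $D_T$ be the gap at $s_1=s_2=s$, where $n\sC(s\sP)=nC-T\sqrt n$. Then $\limsup_nD_T/\sqrt n$ is finite, and it tends to zero as $T\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $f_s(\cdot|x)$ and $g_s$ be the densities of $\mathcal N(\sqrt sx,\Id)$ and $\mathcal N(0,(1+s\sP)\Id)$. Fix $\eta>0$ and put $L'=L+\eta\sqrt n$.

We first consider the unrotated code. For $x\in\cC$, let
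\[
\mathcal A_x=\mathcal D_x\cap\{y:f_1(y|x)\le e^{L'}g_1(y)\}.
\]
Under $f_1(\cdot|x)$, the variable $\log(f_1/g_1)$ has the same law for all $x$ on the shell. It is asymptotically normal with mean $nC$ and variance $n\sV(\sP)$. The probability that it is at most $L'$ thus tends to a limit strictly above $\epsilon$. Therefore $\Pr(x+Z\in\mathcal A_x)\ge\tau$ for all $x$, where $\tau=\tau(\eta)>0$ does not depend on $n$ or $T$.

The kernel $y\mapsto\sqrt sy+\sqrt{1-s}Z'$ maps $f_1(\cdot|x)$ to $f_s(\cdot|x)$ and $g_1$ to $g_s$. Let $\tilde Y$ be its output when the input is $x+Z$, and put $\pi_x(y)=\Pr(x+Z\in\mathcal A_x|\tilde Y=y)$. The sets $\mathcal A_x$ are disjoint, so $\sum_xf_1(\cdot|x)\mathbf 1_{\mathcal A_x}\le e^{L'}g_1$. Applying the kernel gives
\[
\sum_{x\in\cC}f_s(y|x)\pi_x(y)\le e^{L'}g_s(y).
\]
Let $G(y)=\sum_{x\in\cC}f_s(y|x)/g_s(y)$, and let $x$ now be uniform on $\cC$. The last inequality says that $G(\tilde Y)\,\E[\pi_x(\tilde Y)|\tilde Y]\le e^{L'}$. Jensen's inequality, $\pi_x\le1$ and (F4) then give
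\begin{equation}\label{eq:G}
\E(\log G(\tilde Y)-L')_+\le-\E\log\pi_x(\tilde Y)\le\frac{\log(1/\tau)}{1-s}\le\frac{\sP\log(1/\tau)}{2T}\sqrt n .
\end{equation}
The last step uses $C-\sC(s\sP)\le(1-s)\sP/2$.

We return to $\cB$. Since $\E\log(f_s(Y|X)/g_s(Y))=n\sC(s\sP)$, we have
\[
D_T=\E\log\sum_{b\in\cB}\frac{f_s(Y|b)}{g_s(Y)}-L .
\]
By symmetry, we may assume $X\in U_1\cC$. The contribution $G_1$ of this copy to the sum has the law of $G(\tilde Y)$. Let $\bar f$ be the marginal density of $Y$. Given $(U_1,Y)$, the other copies contribute at most $e^L\bar f(Y)/g_s(Y)$ in expectation. By Jensen's inequality,
\begin{equation}\label{eq:DT}
D_T\le\eta\sqrt n+\log2+\E(\log G_1-L')_++\E\Big(\log\frac{\bar f(Y)}{g_s(Y)}\Big)_+ .
\end{equation}

To bound the last term, realize $X$ as the radial projection of $X_G\sim\mathcal N(0,\sP\,\Id)$ onto the shell. Then $\E\|X-X_G\|^2\le2\sP$. By convexity, the relative entropy of $\bar f$ with respect to $g_s$ is at most $\frac s2\E\|X-X_G\|^2\le\sP$. Also, $\E(\log(g_s/\bar f))_+\le\E[g_s/\bar f]=1$. So the last term of \eqref{eq:DT} is at most $\sP+1$. With \eqref{eq:G},
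\[
\limsup_n D_T/\sqrt n\le\eta+\sP\log(1/\tau)/(2T).
\]
Let $T\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\subsection{Moving the SNR to the prefix}
\begin{lemma}\label{lem:move}
For $T>0$, define
\[
\psi(T)=\limsup_n\frac1{\sqrt n}\sup\big\{D(c_1,c_2):\ c_1\ge0,\ \ 0\le c_2\le lC/2,\ \ c_1+c_2\le nC-T\sqrt n\big\}.
\]
Then $\psi(T)$ is finite, and $\psi(T)\to0$ as $T\to\infty$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:id}, $(1-\theta_1)^2\le1-\theta_1+\theta_1\xi_1$ and
\[
\E[\theta_1\xi_1]=\E[(\theta_1-1)\xi_1]\le\tfrac12\E(1-\theta_1)^2+1/k .
\]
Hence $\E(1-\theta_1)^2\le2\partial_1D+2/k$. For $0<\mu<1$, it follows that
\[
\E[\theta_1(\theta_2-1)]\le\E[(\theta_1-1)\xi_2]\le\frac\mu2\E(1-\theta_1)^2+\frac{\E\xi_2^2}{2\mu}\le\mu\,\partial_1D+\frac\mu k+\frac1{\mu l}.
\]
If $s_1\ge s_2$, the factor $1-\lambda_2/\lambda_1$ lies in $[0,1]$. Then \eqref{eq:deriv} and \eqref{eq:id} give
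\begin{equation}\label{eq:pde}
(1-\mu)\partial_1D-\partial_2D\le\tfrac12\partial_1\partial_2D+\frac\mu k+\frac1{\mu l}.
\end{equation}

For $c,w>0$ and $0\le t\le lc$, consider
\[
\phi(t)=\frac1w\int_0^wD\big(kc+(1-\mu)t+r,\ lc-t\big)\,dr .
\]
All points in this integral have $s_1\ge s_2$. Because $0\le\partial_2D\le1$, the integral of $\partial_1\partial_2D$ over $r$ is at most $1$. So \eqref{eq:pde} gives $\phi'(t)\le\frac1{2w}+\frac\mu k+\frac1{\mu l}$. As $D$ is nondecreasing in each coordinate,
\begin{equation}\label{eq:move}
D\big(kc+(1-\mu)t,\ lc-t\big)\le D(kc+w,\ lc)+t\Big(\frac1{2w}+\frac\mu k+\frac1{\mu l}\Big).
\end{equation}

Now take $(c_1,c_2)$ as in the definition of $\psi(T)$, and choose
\[
T'=\frac{T}{2+C},\qquad\mu=\frac{T'}{\sqrt n},\qquad c=C-2\mu,\qquad w=k\mu,\qquad t=lc-c_2\in[0,nC].
\]
Then $kc+(1-\mu)t=nc-\mu t-c_2\ge nC-T\sqrt n-c_2\ge c_1$. The left side of \eqref{eq:move} is therefore at least $D(c_1,c_2)$. On the right side, $D(kc+w,lc)\le D(k(c+\mu),l(c+\mu))=D_{T'}$. Thus
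\[
\psi(T)\le\limsup_n\frac{D_{T'}}{\sqrt n}+\frac C{T'}\Big(\frac1{2\alpha}+\frac1{1-\alpha}\Big),
\]
and Lemma~\ref{lem:flat} completes the proof.
\end{IEEEproof}

\subsection{The posterior given a prefix}
From now on $s_2=0$ and $s_1=s(u)$, where
\[
c_1=k\sC(s(u)\sP)=L+u\sqrt n .
\]
Fix $T>0$. The estimates in this subsection are uniform in $|u|\le T$. Note that $s(u)=\omega_2+\cO(n^{-1/2})$.

\begin{lemma}\label{lem:aon}
$\E[\theta_1(1-\theta_2)+\theta_2(1-\theta_1)]\le2\beta+\cO(n^{-1/4})$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:id}, the left side equals
\[
2\beta+\frac{\lambda_1+\lambda_2}{\lambda_1-\lambda_2}(\bar\theta_1-\bar\theta_2).
\]
The fraction is positive and bounded. So it suffices to bound $\bar\theta_1-\bar\theta_2$ from above.

Let $h(t)$ be the value of $H$ at the gains $(s(u)-2\lambda_1t/k,\ 2\lambda_2t/l)$, with $\lambda_1,\lambda_2$ fixed at their values for $t=0$. Then $h$ is convex, $h(0)\ge0$, and $h'(0)=\bar\theta_1-\bar\theta_2$ by \eqref{eq:deriv}. At $t=n^{3/4}$, the corresponding coordinates satisfy $c_2\le lC/2$ and
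\[
c_1+c_2=L+u\sqrt n+\frac k2\log\Big(1-\frac{2t}k\Big)+\frac l2\log\Big(1+\frac{2t}l\Big)=nC+\cO(\sqrt n).
\]
If this sum exceeds $nC-\sqrt n$, decrease $c_1$ until equality holds; this cannot decrease $H$. Since $H=L-c_1-c_2+D$ and $\psi(1)<\infty$, we obtain $h(n^{3/4})=\cO(\sqrt n)$. Convexity gives $h'(0)\le h(n^{3/4})/n^{3/4}=\cO(n^{-1/4})$.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
There is a constant $\delta\in(0,\sP)$ such that, with probability $1-o(1)$, $X$ has strictly larger likelihood than every other point of $\cB$ within distance $\sqrt{\delta n}$ of $X$.
\end{lemma}
\begin{IEEEproof}
Since $\sC(\omega_2\sP)<\omega_2\sC(\sP)$, we have $\alpha\omega_2>1$. Choose $\eta\in(0,1)$, $\kappa$ and $\delta$ with
\[
1<\kappa<\frac{1-\eta}{1+\eta}\sqrt{\alpha\omega_2},\qquad 0<\delta<\min\Big\{\frac{\alpha\eta^2}4,\frac{\sP}{1+\sP}\Big\}.
\]
We may assume $X=U_1x$ with $x$ uniform on $\cC$. A cap of chordal radius $r$ on the unit sphere has normalized measure at most $r^{n-1}$. The other copies therefore contain a point within $\sqrt{\delta n}$ of $X$ with probability at most $e^L(\delta/\sP)^{(n-1)/2}=o(1)$.

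It remains to treat the differences $v=x'-x$, $x'\in\cC$, with $0<\|v\|^2\le\delta n$. Let $\Pi$ be the $n\times n$ projector onto the first $k$ coordinates. By Lemma~\ref{lem:base}(a), (F5) and a union bound, with probability $1-o(1)$ all these differences satisfy
\[
\|\Pi U_1v\|^2\ge(1-\eta)\frac kn\|v\|^2 .
\]
The vector $U_1^{\mathsf T}\Pi Z$ has a uniform direction and is independent of $x$. Giving this direction an independent $\chi_n$-distributed length, we can write $U_1^{\mathsf T}\Pi Z=\zeta Z'$. Here $Z'$ is standard Gaussian and independent of $x$, and $0<\zeta\le(1+\eta)\sqrt{k/n}$ with probability $1-o(1)$.

The point $U_1x'$ is at least as likely as $X$ exactly when $\zeta\langle v,Z'\rangle\ge\frac12\sqrt{s(u)}\,\|\Pi U_1v\|^2$. On the two events above, this implies $\langle v,Z'\rangle\ge\frac\kappa2\|v\|^2$. By Lemma~\ref{lem:base}(b), the probability that this holds for some $v$ is $o(1)$.
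\end{IEEEproof}

\subsection{The error probability in Gaussian noise}
Writing $X$ as a normalized Gaussian vector, the central limit theorem and the delta method give
\begin{equation}\label{eq:clt}
\frac1{\sqrt k}\big(\|X^k\|^2-k\sP,\ \|Z^k\|^2-k,\ \langle X^k,Z^k\rangle\big)\Rightarrow\mathcal N\big(0,\operatorname{diag}(2(1-\alpha)\sP^2,\,2,\,\sP)\big).
\end{equation}
Let $p_n(u)$ be the nearest-neighbor error probability for $\cB$ given $\sqrt{s(u)}X^k+Z^k$, averaged over $\cB$. In Gaussian noise this decoder is optimal. Put
\[
\sigma^2=\alpha\Big(\frac\rho{1+\rho}-\frac{\alpha\rho^2}{2(1+\rho)^2}\Big).
\]

\begin{lemma}\label{lem:gauss}
For every real $u$, $p_n(u)\to Q(u/\sigma)$. If the base codes are second-order optimal, the same limit holds for the single copy $U_1\cC$.
\end{lemma}
\begin{IEEEproof}
\emph{Lower bound.} Write $s=s(u)$, and apply (F2) with $\gamma=\log n$ and the density of $\mathcal N(0,(1+s\sP)\Id_k)$. The log-likelihood ratio is
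\[
L+u\sqrt n+\frac{s\|X^k\|^2-s\sP\|Z^k\|^2+2\sqrt s\langle X^k,Z^k\rangle}{2(1+s\sP)} .
\]
By \eqref{eq:clt}, the fraction divided by $\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2)$. Hence
\begin{equation}\label{eq:lower}
\liminf_np_n(u)\ge Q(u/\sigma).
\end{equation}
The same bound holds for $U_1\cC$ when $\log|\cC|=L+o(\sqrt n)$. The error probability for $U_1\cC$ is at most $p_n(u)$. So it remains to bound $p_n(u)$ from above.

\emph{A bound through the posterior variance.} Consider the decoder that selects the most likely point of $\cB$ within distance $\sqrt{\delta n}/2$ of $\hat X=\E[X|Y,\cB]$. It is correct if $\|X-\hat X\|^2\le\delta n/4$ and the event of Lemma~\ref{lem:local} holds. Put $K=4\sP/\delta>1$. Since $\tr\Sigma\le n\sP(\theta_1+\theta_2)$, the conditional Markov inequality gives
\[
p_n(u)\le\E\min\{1,K(\theta_1+\theta_2)\}+o(1).
\]
For $x,y\in[0,1]$ we have $x(1-y)+y(1-x)\ge\frac12\min\{x+y,\,2-x-y\}$. Treating $x+y\le1$ and $x+y>1$ separately, we get
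\[
\min\{1,K(x+y)\}\le x+2K\big(x(1-y)+y(1-x)\big).
\]
Apply this to $\min\{\theta_1,1\}$ and $\min\{\theta_2,1\}$. The truncation leaves the left side unchanged. By Lemma~\ref{lem:id}, it changes the expectation of the right side by $\cO(n^{-1/2})$. Lemma~\ref{lem:aon} now yields, uniformly in $|u|\le T$,
\begin{equation}\label{eq:upper}
p_n(u)\le\bar\theta_1+4K\beta+o(1).
\end{equation}

\emph{Integration.} We finish with an area argument, of the kind used to locate thresholds in \cite{Kudekar,ReevesPfister}. By \eqref{eq:deriv}, $0\le\partial_2D\le1$ and $I\le L$,
\[
\int_{-T}^T\beta\,du\le\frac1{2\sqrt n},\qquad
\int_{-T}^T\bar\theta_1\,du\le T+\frac{D(L-T\sqrt n,0)}{\sqrt n}.
\]
For large $T$ we have $L-T\sqrt n\le nC-T\sqrt n/2$. Also, $\int_{-T}^TQ(u/\sigma)\,du=T$ by symmetry. So \eqref{eq:upper} gives
\[
\limsup_n\int_{-T}^T\big(p_n(u)-Q(u/\sigma)\big)\,du\le\psi(T/2).
\]
Fix $u_0$ and $\eta>0$, and take $T$ large enough that $[u_0-\eta,u_0]\subset[-T,T]$. By \eqref{eq:lower} and Fatou's lemma, the integral over the rest of $[-T,T]$ has a nonnegative lower limit. Letting $T\to\infty$ and using Lemma~\ref{lem:move}, we get
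\[
\limsup_n\int_{u_0-\eta}^{u_0}\big(p_n(u)-Q(u/\sigma)\big)\,du\le0 .
\]
The function $p_n$ is nonincreasing, because a smaller gain gives a degraded channel. Thus $\limsup_np_n(u_0)\le Q((u_0-\eta)/\sigma)$. Let $\eta\to0$.
\end{IEEEproof}

\subsection{From Gaussian noise to interference}
The following argument applies to $\cB$, and also to $U_1\cC$ in the second-order optimal case. Let $N=\|N\|\Theta$ be a rotation-invariant noise vector in $\mathbb R^k$, independent of the codebook and of $X$. Let $R\in(0,\infty]$ be the distance from $X^k$, in the direction $\Theta$, to the boundary of its Voronoi cell among the prefixes. Then $R$ is independent of $\|N\|$, and its law does not depend on that of $\|N\|$.

Voronoi cells are convex. Nearest-neighbor decoding of $\sqrt{s(u)}X^k+N$ therefore fails exactly when $\|N\|^2\ge s(u)R^2$. Define
\[
b_n=\frac{k\rho}{2(1+\rho)\sqrt n},\qquad A_n=b_n\log\frac{k}{s(0)R^2},\qquad B_n=b_n\log\frac{\|N\|^2}k .
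\]
The error event is
\begin{equation}\label{eq:event}
A_n+B_n\ge b_n\log\frac{s(u)}{s(0)}=u+o(1),
\end{equation}
where the last equality is a Taylor expansion, uniform for bounded $u$.

First take $N=Z^k$. Then $B_n\Rightarrow\mathcal N(0,\sigma_B^2)$ with $\sigma_B^2=\alpha\rho^2/(2(1+\rho)^2)$. By Lemma~\ref{lem:gauss}, $A_n+B_n\Rightarrow\mathcal N(0,\sigma^2)$. In particular, $\Pr(R=\infty)\to0$. Since $A_n$ and $B_n$ are independent, dividing characteristic functions gives
\[
A_n\Rightarrow\mathcal N(0,\sigma^2-\sigma_B^2).
\]

Now take the actual noise $N=(X_2^k+Z_2^k)/\sqrt{1+\sP_2}$. Whatever codebook user 2 has, $X_2$ is uniform on its shell after averaging over $O_2$. Hence $N$ is rotation invariant. Since $k/n_2\to\nu$, we can apply \eqref{eq:clt} with $(\sP_2,\nu)$ in place of $(\sP,\alpha)$. This gives
\[
B_n\Rightarrow\mathcal N\Big(0,\ \sigma_B^2\Big(1-\frac{\nu\sP_2^2}{(1+\sP_2)^2}\Big)\Big),
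\qquad\text{and so}\qquad A_n+B_n\Rightarrow\mathcal N(0,\alpha\sV_{\ED}).
\]
If $X_2$ is i.i.d.\ Gaussian, then $N$ is standard Gaussian, and the same conclusion holds with $\nu=0$.

Finally, the actual gain is $\omega_2=s(u_n)$, where by \eqref{eq:time}
\[
u_n=\frac{k\sC(\rho)-L}{\sqrt n}\to\sqrt{\alpha\sV_{\ED}}\,Q^{-1}(\epsilon_{\ED}).
\]
By \eqref{eq:event}, the error probability tends to $\epsilon_{\ED}$. Applied to $U_1\cC$, this proves (b). Applied to $\cB$, it proves (a), because deleting the copies that do not contain $X$ cannot create a nearest-neighbor error.\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:sic}}
Consider the first step at receiver 1. After $O_2$ is undone, the noise is $O_2^{\mathsf T}(X_1^{n_2}+Z_1^{n_2})$. It is rotation invariant and independent of user 2's message. As in Lemma~\ref{lem:local}, we can write it as $\zeta Z'$, where $Z'$ is standard Gaussian and $\zeta^2\to1+\sP_1$ in probability. Lemma~\ref{lem:base}(b), with $1<\kappa<\sqrt{a_{12}/(1+\sP_1)}$, shows that this step fails with probability $o(1)$.

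By Theorem~\ref{thm:main}, the first step at receiver 2 fails with probability at most $\epsilon_{\ED}+o(1)$. If the true interference were subtracted, the two base decoders would see independent Gaussian channels. Both would then succeed with probability at least $(1-\epsilon_1)(1-\epsilon_2)$. A union bound proves the claim on average over $(O_1,O_2)$, and hence for some realization.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:perm}}
Let $w=\lceil\log n\rceil$, $r=\lceil\log^3n\rceil$ and $n'=n-wr$. By Remark~\ref{rem:mild} and a diagonal argument, there are $(n',\sP,\epsilon_n')$ base codes with minimum distance tending to infinity and log-size $\Lambda(n,\sP,\epsilon)+o(\sqrt n)$, provided that $\epsilon_n'\uparrow\epsilon$ slowly enough. A uniform point on the shell has all coordinates bounded by $\log n$ in absolute value with probability $1-o(1)$. After one rotation and the deletion of at most half of the codewords, we may therefore assume this bound for every codeword.

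Pad each codeword with zeros to length $n-w$. Then insert $w$ spikes of value $\pm\sqrt{r\sP}$, using every choice of positions and signs. All resulting words have energy $n\sP$. Words with different spike patterns are at distance at least $\sqrt{r\sP}-\log n$, so the new sequence is separated. Thresholding at $\pm\sqrt{r\sP}/2$ recovers all spikes except with probability $o(1)$, uniformly over the codewords. If $\epsilon_n'$ increases slowly enough, this probability is at most $\epsilon-\epsilon_n'$. Applying the old decoder to the remaining coordinates gives maximal error at most $\epsilon$. By (F1), the new sequence is second-order optimal.

Now observe at most $\alpha'n$ coordinates. The number $J$ of unobserved spikes is hypergeometric with mean at least $(1-\alpha')w$, so $J\to\infty$ in probability. Given the rest of the message, the signs of these spikes are uniform and independent of the observation. Every decoder therefore succeeds with probability at most $\E2^{-J}\to0$.\hfill$\blacksquare$

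\end{document}
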